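# High quantiles of the MLE estimate the upper support point at the optimal rate in a class of ordinary smooth deconvolution models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator $\hat F_n^{-1}(1-\beta_n)$ of the upper support point of a compactly supported distribution $F$, where $\hat F_n$ is the unrestricted nonparametric maximum likelihood estimator (MLE) in a deconvolution model. The noise density has regular, at least exponentially decaying tails, is smooth away from zero, and has a jump at zero in its derivative of order $s-1$. It is either carried by the positive halfline and positive and decreasing there ($s=1$), or positive everywhere with a zero-free characteristic function ($s\ge2$). For these models we prove a local Marshall inequality, which bounds the error of the MLE sample by sample and requires no regularity of $F$. We deduce that, for $\beta_n\to0$, the high quantile is consistent if and only if $\sqrt n\beta_n\to\infty$. Over distributions with mass at least of order $h^\eta$ within distance $h$ of the support point, a suitable quantile attains the minimax rate $n^{-1/(2\eta+2s-1)}$. If $\eta$ is unknown, a combination of quantiles attains this rate with $n$ replaced by $n/\log\log n$, and no estimator avoids that loss uniformly over an interval of values of $\eta$.

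Keywords: adaptation, deconvolution, extreme value index, Marshall's lemma, minimax rate, nonparametric maximum likelihood, upper support point

Running heading: high quantiles of the deconvolution MLE

## 1 Introduction

Let $Z_i=X_i+Y_i$, $1\le i\le n$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have an unknown distribution function $F$ with compact support, and the $Y_i$ have a known density $k$. Only the $Z_i$ are observed. Their density is
$$g(z)=\int k(z-x)\,dF(x),\tag{1}$$
and the parameter of interest is $\vartheta_0=F^{-1}(1)$.

Aarts, Groeneboom & Jongbloed (2007) propose to read $\vartheta_0$ off the MLE $\hat F_n$. For exponential noise they find that $\hat F_n^{-1}(1)$ is inconsistent, while $\hat F_n^{-1}(1-n^{-\delta})$ is consistent for $0<\delta<1/2$. If moreover $1-F(x)\sim c(\vartheta_0-x)$, they obtain the rate $n^{-1/3}(\log n)^{1+\epsilon}$. Their proofs use a reduction to the Grenander estimator that is special to exponential noise, and their general theorems take a local rate for $\hat F_n$ as a hypothesis. This leaves open whether the method works for other unbounded noise, how much mass must be trimmed, and whether other methods can do better.

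Goldenshluger & Tsybakov (2004) and Brunel, Klusowski & Yang (2021) work under a polynomial condition on the tail of $F$, as we will. Their estimators are based on the sample maximum and are designed for bounded or (nearly) Gaussian noise.

Neumann (1997) and Delaigle & Gijbels (2006) do treat ordinary smooth noise. They locate a jump in an otherwise smooth density of $X$. Such smoothness allows faster rates than ours, but we will not even assume that $X$ has a density.

For the MLE under Laplace noise, Scricciolo (2018) and Xiong, Ju & Rao (2026) derive Wasserstein bounds from the global Hellinger rate. Han, Martínez León & Qian (2026) prove local Hellinger bounds, up to logarithms, for Gaussian and Poisson mixtures. These results do not give the sharp order of the mass that $\hat F_n$ puts beyond the support.

We answer the three questions for the noise densities described in Section 2. Each of them has an integer order $s$. Examples are the exponential and half-normal densities ($s=1$), the Laplace density ($s=2$), and two-sided densities of every higher order. Our main tool implies that
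$$\big(\mathbb E|\hat F_n(x)-F(x)|^2\big)^{1/2}\le\inf_{0<h\le1}\Big\{F(x+h)-F(x-h)+\frac{C}{\sqrt{n\,h^{2s-1}}}\Big\}\tag{2}$$
for every $n$, every $x$ and every $F$ on $[-M,M]$, where $C$ depends only on $k$ and $M$. Thus the MLE achieves the usual bias-variance bound of a kernel estimator with the best bandwidth for that $F$ and that $x$. This includes points at and beyond the boundary.

Behind (2) is a deterministic inequality of the type found by Marshall (1970) for monotone densities and by Dümbgen, Rufibach & Wellner (2007) for convex densities. We write the error of the MLE as an average of linear projections of the empirical process, and compare these with spline projections. The latter are controlled, whatever the knots, by results of Shadrin (2001) and Passenbrunner & Shadrin (2014). Lebair & Shen (2015) earlier combined piecewise linearity with Shadrin's theorem for constrained regression splines. The additional difficulties here are a nonlocal kernel, a random weight $1/\hat g_n$ that may degenerate, and atoms of the MLE far outside the support.

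Section 2 describes the model, and Section 3 proves the inequality. In Section 4 we determine which high quantiles are consistent. Section 5 shows that they attain the minimax rate, and Section 6 treats an unknown extreme value index. Two auxiliary lemmas are in the Appendix.

## 2 Deconvolution model and basic properties of the MLE

The following conditions are assumed throughout.

**(K1)** The density $k$ is infinitely differentiable on $\mathbb R\setminus\{0\}$, and there are $\alpha\ge1$ and positive constants $c,C_0,C_1,\dots$ such that
$$k(y)\le C_0e^{-c|y|^\alpha},\qquad |k^{(l)}(y)|\le C_l(1+|y|)^{l(\alpha-1)}k(y)\qquad(y\ne0,\ l\ge1).$$

**(K2)** One of the following holds.

* **(a)** $k$ vanishes on $(-\infty,0)$ and is nonincreasing and right continuous on $[0,\infty)$. In this case $s=1$.
* **(b)** For an integer $s\ge2$, $k\in C^{s-2}(\mathbb R)$ and $k^{(s-1)}$ has a nonzero jump at $0$. The characteristic function $\phi_Y$ has no real zeros.

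Case (b) contains the difference of any two independent gamma variables with positive integer shapes, with $s$ the sum of the shapes.

By (K1), $k$ is positive on $[0,\infty)$ in case (a) and on $\mathbb R$ in case (b). On that set,
$$|\log k(y)-\log k(y')|\le C|y-y'|(1+|y|+|y'|)^{\alpha-1}.\tag{3}$$

Let $F$ be carried by $[-M,M]$. The letters $C,c$ denote positive constants depending only on $k$ and $M$. The letter $v$ denotes a function of the form $v(z)=C\exp(C|z|^{\alpha-1/2})$. These may change from line to line, and a subscript $R$ indicates further dependence on a number $R$. We identify distribution functions with measures and write
$$k_x=k(\cdot-x),\qquad K\nu=\int k_x\,d\nu(x),\qquad \bar k_R=\sup_{|x|\le R}k_x .$$
Note that $v_R(z)\bar k_R(z)\le C_Re^{-c|z|^\alpha}$.

Let $\mathbb G_n$ be the empirical distribution of the sample. In case (a) we only consider samples in $[-M,\infty)$, which have probability one. The MLE $\hat F=\hat F_n$ is any measurably chosen, finitely supported maximizer of the likelihood over all distributions on $\mathbb R$ (Lindsay, 1995). In case (a) we take it to be carried by the observations (Groeneboom & Wellner, 1992). With $\hat g=K\hat F$, it satisfies
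$$\int\frac{k_x}{\hat g}\,d\mathbb G_n\le1\quad\text{for all }x,\text{ with equality at the atoms of }\hat F.\tag{4}$$
Let $G$ and $\hat G$ be the distributions with densities $g$ and $\hat g$, and put $\xi=\mathbb G_n-G$.

For an interval $I$ and a signed measure $\lambda$, let $[\lambda]_I$ be the supremum of $|\lambda(I')|$ over intervals $I'\subset I$. For a function $f$, let $\|f\|_I$ be $\sup_I|f|$ plus the total variation of $f$ on $I$. Then
$$\Big|\int_If\,d\lambda\Big|\le\|f\|_I\,[\lambda]_I.\tag{5}$$
Put $J_j=[j,j+1)$, $\bar g_j=\sup_{J_j}\bar k_M$ and $B(x,h)=[x-h,x+h]$. We measure the global and the local size of $\xi$ by
$$\Delta=\sup_{j:\,\bar g_j>0}\frac{[\xi]_{J_j}}{(1+|j|)\sqrt{\bar g_j}},\qquad T(x,h)=\Delta+\sqrt h\,\sup_{r\ge h}\frac{[\xi]_{B(x,r)}}{r}.\tag{6}$$
Both have second moment at most $C/n$, by Lemma 8 in the Appendix. Since $\xi$ vanishes on the cells with $\bar g_j=0$,
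$$\sum_jv(j)[\xi]_{J_j}\le C\Delta.\tag{7}$$

Let $\kappa_l$ be the jump of $k^{(l)}$ at $0$, so that $\kappa_l=0$ for $l<s-1$ and $\kappa:=\kappa_{s-1}\ne0$. If $e$ is locally bounded and grows no faster than some $v$, the functions $W_l(x)=\int e(z)k^{(l)}(z-x)\,dz$ are locally absolutely continuous, with
$$W_l'=-\kappa_le-W_{l+1},\qquad\text{so that}\qquad(-1)^sW_0^{(s)}=\kappa e+W_s.\tag{8}$$

**Lemma 1** *We have $|\phi_Y(t)|\ge c(1+|t|)^{-s}$. There is an integrable function $\ell$ of bounded variation such that*
$$\int a\,d\nu=\int(\kappa^{-1}a_s+\ell*a_s)\,K\nu\,dz,\qquad a_s=\Big(1-\frac d{dx}\Big)^sa,$$
*for every finite signed measure $\nu$ and every function $a$ that is bounded and continuous together with its first $s$ derivatives.*

PROOF: In case (a), $t\,\mathrm{Im}\,\phi_Y(t)=\int_0^\infty(1-\cos ty)|k'(y)|\,dy>0$ for $t\ne0$. So $\phi_Y$ has no zeros in either case.

In the sense of distributions, $(1+d/dy)^sk=\kappa\delta_0+r$, where $r$ is integrable and of bounded variation. The Fourier transform $(1-it)^s\phi_Y(t)$ of this measure has no zeros and tends to $\kappa$ at infinity. This gives the lower bound.

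By Wiener's lemma, $\kappa\delta_0+r$ has a convolution inverse $\kappa^{-1}\delta_0+\ell_0$ with $\ell_0$ integrable. Since $\kappa\ell_0=-\kappa^{-1}r-r*\ell_0$, the function $\ell_0$ has bounded variation. Now integrate $a$ against $\nu=(1+d/dy)^s(\kappa^{-1}\delta_0+\ell_0)*K\nu$, and take $\ell(y)=\ell_0(-y)$. $\square$

**Lemma 2** *There are $\delta>0$ and $M_1\ge M$, depending only on $k$ and $M$, such that $\Delta\le\delta$ implies $\hat F([-M_1,M_1])\ge1/2$.*

PROOF: Taking $x=j$ in (4) gives $\int_{J_j}\hat g^{-1}d\mathbb G_n\le C$. For $t\ge1$, integrate the equality in (4) with respect to $\hat F$ over $|x|>2t$. Splitting the observations at $|z|=t$ and using (7), we get
$$\hat F(|x|>2t)\le G(|z|>t)+C\Delta+Ct\sup_{|y|\ge t}k(y).$$
Take $t$ large and $\delta$ small. $\square$

Suppose that $\Delta\le\delta$. Fix a smooth function $0\le\chi_0\le1$ that equals $1$ on $[-M_1,M_1]$ and vanishes outside $[-M_1-1,M_1+1]$. Put $\hat g_0=K(\chi_0\hat F)$. Let $\mathcal Z=[M_1,\infty)$ in case (a) and $\mathcal Z=\mathbb R$ in case (b). By (3) and Lemma 2,
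$$\hat g\ge\hat g_0\ge ce^{-C|z|^\alpha}\quad\text{and}\quad\bar k_R\le v_R\,\hat g_0\qquad\text{on }\mathcal Z.\tag{9}$$
All jumps of $\hat g$ are upward, and away from the atoms of $\hat F$,
$$|\hat g'(z)|\le C(1+|z|)^{\alpha-1}\hat g(z).\tag{10}$$
To see this, apply (K1) to the atoms $x$ with $|z-x|\le C'(1+|z|)$, where $C'$ is large. In case (a) no other atoms contribute. In case (b) the others contribute at most $C\hat g(z)$, by (K1) and (9).

## 3 A local Marshall inequality

**Theorem 1** *Assume (K1) and (K2). There is a constant $C=C(k,M)$ with the following property. For every $F$ on $[-M,M]$, every sample of any size (contained in $[-M,\infty)$ in case (a)), every $x\in\mathbb R$ and every $0<h\le1$,*
$$[\hat G-G]_{\mathbb R}\le C\Delta,\qquad[\hat G-G]_{B(x,h)}\le C\sqrt h\,T(x,h),\tag{11}$$
*and*
$$F(x-h)-Ch^{1/2-s}T(x,h)\le\hat F_n(x)\le F(x+h)+Ch^{1/2-s}T(x,h).\tag{12}$$

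If $\Delta>\delta$, then (11) is trivial, because $g$ and $\hat g$ are densities bounded by $\sup k$. In the next three lemmas we therefore assume $\Delta\le\delta$. We write $A=[\hat G-G]_{\mathbb R}$.

We begin with the distant atoms of the MLE. Put
$$f_j=K(1_{J_j}\hat F),\qquad p_j=\frac{f_j}{\hat g_0+f_j},\qquad N_j^2=\int p_jf_j\,dz,$$
with $0/0=0$. The Cauchy-Schwarz inequality gives $\hat F(J_j)\le N_j$ whenever $J_j$ is disjoint from the support of $\chi_0$.

**Lemma 3** *There is $j_0=j_0(k,M)\geq M_1+3$ such that for $|j|\ge j_0$, and for every $R$ and $v_R$,*
$$\int p_j\,v_R\bar k_R\,dz\le C_Re^{-c|j|^\alpha}N_j,\tag{13}$$
$$N_j\le v(j)\Delta+Ce^{-c|j|^\alpha}A,\qquad\hat F(J_j)\le Ce^{-c|j|^\alpha}(\Delta+A).\tag{14}$$

PROOF: Write $p=p_j$, $N=N_j$ and $w=\hat F(J_j)$. We may assume $w>0$. In case (a) this forces $j>0$, and $p$ vanishes to the left of $j$.

By (K1) and (9), there is $\epsilon\in(0,1/4)$ such that
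$$p(z)\le Cwe^{-c|j|^\alpha}\qquad\text{for }|z|\le\epsilon|j|.\tag{15}$$
Choose $j_0$ with $\epsilon j_0\ge M_1+2$. The part of the integral in (13) over $|z|\le\epsilon|j|$ is covered by (15). The remaining part is at most
$$N\Big(\int_{\mathcal Z\cap\{|z|>\epsilon|j|\}}v_R^2\bar k_R^2/\hat g_0\Big)^{1/2}.$$
Together with (9), this proves (13).

Next we bound $\int p\,d\xi$. The function $p$ has only upward jumps, and $|p'|\le C(1+|z|+|j|)^{\alpha-1}p$ almost everywhere. Hence
$$\|p\|_{J_i}\le v(|i|+|j|)\sup_{J_i}p,\qquad\sup_{J_i}p\le v(|i|+|j|)\inf_{J_{i+1}}p.$$
Since $N^2\ge\int_{J_{i+1}}p^2\hat g_0$, it follows from (9) that
$$\sqrt{\bar g_i}\,\sup_{J_i}p\le v(|i|+|j|)N.$$
We use this for $|i|\le\Lambda|j|+1$, where $\Lambda\ge1$ is a constant. For $|z|\ge\Lambda|j|$, (3) gives $p(z)\le2w\exp(C|z|^\alpha/\Lambda)$, with $C$ independent of $\Lambda$. So we can fix $\Lambda$ such that $\sqrt{\bar g_i}\sup_{J_i}p\le Cwe^{-c|i|^\alpha}$ on all remaining cells. Summing (5) over the cells gives the first of the bounds
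$$\Big|\int p\,d\xi\Big|\le v(j)N\Delta,\qquad\Big|\int p\,d\xi\Big|\le Ce^{-c|j|^\alpha}\Delta.\tag{16}$$
For the second, use (15) on the cells inside $\{|z|\le\epsilon|j|\}$, and use $p\le1$ and $\bar g_i\le Ce^{-c|i|^\alpha}$ on the others.

Since $\hat g_0+f_j\le\hat g$, the equality in (4) yields
$$w=\int\frac{f_j}{\hat g}\,d\mathbb G_n\le\int pg\,dz+\int p\,d\xi.\tag{17}$$
We also have $w=\int p\hat g_0\,dz+N^2$ and $\hat g_0-g=K(\chi_0(\hat F-F))$. Therefore
$$N^2\le\int p\,d\xi-\int a\,d(\hat F-F),\qquad a(x)=\chi_0(x)\int pk_x\,dz.$$

The derivatives of $a$ up to order $s+1$ are bounded by $Ce^{-c|j|^\alpha}N$. This follows from (8) with $e=p$: on the support of $\chi_0$, the terms $W_l$ are bounded by (13), and $p$ and $p'$ by (15). Lemma 1 and (5) now give $|\int a\,d(\hat F-F)|\le Ce^{-c|j|^\alpha}NA$. With (16), this proves the bound on $N$. The bound on $w$ then follows from (17), (13) and the second part of (16). $\square$

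Fix an integer $R\ge j_0$, to be chosen later. Let $\hat F_{\rm in}$ be the restriction of $\hat F$ to $[-R,R)$, and let $\hat F_{\rm out}=\hat F-\hat F_{\rm in}$. In case (a), let $\tau$ be the smallest observation, which is also the smallest atom of $\hat F$. In case (b), let $\tau=-R$. In both cases $\tau\le M_1$. Let $F^\tau$ be the distribution of $\max(X_1,\tau)$ with $\tau$ held fixed, and put $g^\tau=KF^\tau$. In case (b), $F^\tau=F$.

Call a finite set $S\subset[\tau,R]$ *admissible* if it contains all atoms of $\hat F_{\rm in}$. Let $\Pi_S$ be the orthogonal projection in $L^2(\hat G)$ onto the span of the functions $k_x/\hat g$, $x\in S$. These functions are square integrable by (9), and we set them equal to zero where $\hat g=0$.

The next lemma reduces the problem to these linear projections. It contains no bias term, which is why no regularity of $F$ is needed.

**Lemma 4** *Let $d\zeta=d\mathbb G_n-(g^\tau+K\hat F_{\rm out})\,dz$. For every bounded measurable $\psi$,*
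$$\Big|\int\psi\,(K\hat F_{\rm in}-g^\tau)\,dz\Big|\le\sup_{S\ \rm admissible}\Big|\int\Pi_S\psi\,d\zeta\Big|.$$

PROOF: First let $F^\tau$ have finite support, and let $S_1$ be the union of the supports of $F^\tau$ and $\hat F_{\rm in}$. The matrix $Q=(\int k_xk_y/\hat g)_{x,y\in S_1}$ is positive definite by Lemma 1. For $0\le t\le1$ and $x\in S_1$, put
$$u_x(t)=\int\frac{k_xg^\tau}{\hat g}\,dz+t\int\frac{k_x}{\hat g}\,d\zeta .$$
Let $\nu(t)$ minimize $\frac12\nu^\top Q\nu-u(t)^\top\nu$ subject to $\nu_x\ge0$ at those $x$ that are not atoms of $\hat F_{\rm in}$. The other coordinates are unconstrained.

Clearly $\nu(0)=F^\tau$. Furthermore,
$$(Q\hat F_{\rm in}-u(1))_x=1-\int\frac{k_x}{\hat g}\,d\mathbb G_n,$$
so (4) shows that $\nu(1)=\hat F_{\rm in}$.

For each $t$ there is an admissible $S\subset S_1$ such that $\nu(t)$ is the vector $Q_{SS}^{-1}u_S(t)$, extended by zero. For a given $S$, the set of such $t$ is defined by linear inequalities, so it is a closed interval. Thus $\nu(t)$ is continuous and piecewise affine, and $\nu(1)-\nu(0)$ is a convex combination of the vectors
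$$\nu^S=Q_{SS}^{-1}(u_S(1)-u_S(0)).$$
The symmetry of $Q$ gives $\int\psi K\nu^S\,dz=\int\Pi_S\psi\,d\zeta$, and the assertion follows.

In general, approximate $F^\tau$ weakly by finitely supported distributions on $[\tau,R]$. Their convolutions with $k$ converge to $g^\tau$ almost everywhere and are dominated by $\bar k_R$. They therefore converge in $L^2(dz/\hat g)$ on $\{\hat g>0\}$. Since $\Pi_S$ is a contraction, we can pass to the limit uniformly in $S$. $\square$

We now show that $\Pi_S$ is a spline projection, up to a remainder of small variation. A spline of order $s$ is a piecewise polynomial of degree less than $s$ with $s-2$ continuous derivatives. For $s=1$ it is a right continuous step function. Put $\Omega=[-R-2,R+2]$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-R-1,R+1]$ and has its support in the interior of $\Omega$.

**Lemma 5** *Let $I$ be an interval, contained in $[\tau,\infty)$ in case (a). Put $\psi=1_I$ and $\rho=\min(1,|I|)^{1/2}$, and let $b=\Pi_S\psi$ for an admissible $S$. Then*
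$$|b|\le\rho\,v_R\bar k_{R+1}/\hat g\qquad\text{for }|z|\ge R+1.$$
*Moreover, $b=P(\chi\psi)+b_1$ with $\|b_1\|_{J_j}\le\rho\,v_R(j)$ for all $j$. Here $P$ is the orthogonal projection, for Lebesgue measure, onto a space of splines of order $s$ on a subinterval of $\Omega$, extended by zero.*

PROOF: In this proof all constants may depend on $R$. Write $b=K\nu/\hat g$ with $\nu$ carried by $S$. Put $e=\psi-b$, and define $W_l$ as in (8). The normal equations say that $W_0=0$ on $S$.

Both $b$ and $e$ have norm at most $C\rho$ in $L^2(\hat G)$. Since $\hat g$ is bounded, $\|K\nu\|_{L^2}\le C\rho$. Lemma 1 then bounds the Sobolev norm of $\nu$: $\|\nu\|_{H^{-s}}\le C\rho$. For $|z|\ge R+1$, the function $x\mapsto k(z-x)$ is smooth on $(-R-1,R+1)$. Testing $\nu$ against a cut-off version of this function and of its derivative gives
$$|K\nu|+|(K\nu)'|\le\rho\,v\,\bar k_{R+1}\qquad\text{for }|z|\ge R+1.\tag{18}$$
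This is the first assertion. By (9) and (10), it also gives $\|b\|_{J_j}\le\rho v(j)$ for the cells outside $(-R-1,R+1)$. Finally, (9) and the Cauchy-Schwarz inequality yield
$$\int_{\mathcal Z}|e(z)k^{(l)}(z-x)|\,dz\le C\rho\qquad(x\in\Omega,\ l\le s+1).\tag{19}$$

*Case (b).* Let $P$ project onto the splines on $\Omega$ with knots $S$. The function $\omega=1/\hat g$ is bounded and Lipschitz on $\Omega$, by (9) and (10). In particular $\|e\|_{L^2(\Omega)}\le C\rho$.

The function $\chi W_0$ vanishes on $S$ and near the ends of $\Omega$. Integration by parts therefore gives $P((\chi W_0)^{(s)})=0$. By (8), (18) and (19),
$$(-1)^s\kappa^{-1}(\chi W_0)^{(s)}=\chi\psi-b+f,\qquad\|f\|_\Omega\le C\rho.$$
Hence $\|Pb-P(\chi\psi)\|_\Omega\le C\rho$ by Lemma 7(i) in the Appendix.

It remains to bound $b-Pb$. Put $k_*(y)=k(y)-\kappa y_+^{s-1}/(s-1)!$. Then $K\nu=\sigma+k_**\nu$, where $\sigma$ is a spline with knots $S$. The function $k_*^{(s-1)}$ is continuous, and $k_*^{(s)}$ has locally bounded variation. After multiplication by a smooth cut-off, $k_*$ therefore has a Fourier transform of order $(1+|t|)^{-s-1}$. Consequently $\|k_**\nu\|_{H^1(\Omega)}\le C\rho$, and so $\int_\Omega|\sigma|\le C\rho$. Since $b=\omega\sigma+\omega\,(k_**\nu)$, parts (iii) and (i) of Lemma 7 give $\|b-Pb\|_\Omega\le C\rho$.

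*Case (a).* Here $\hat g$ may be arbitrarily small near $\tau$, and we argue recursively from right to left. Write $S=\{\tau=t_0<\dots<t_m\}$ and $I_i=[t_i,t_{i+1})$. Let $P$ average over $I_0,\dots,I_{m-1}$.

On $[\tau,R+1]$ we have $c\hat F\le\hat g\le C\hat F$. By admissibility, $\hat F$ is constant on each $I_i$, and $\hat F(t_m)\ge1/2$.

Let $\sigma(z)=\nu((-\infty,z])$. Then $\hat gb=K\nu=\kappa\sigma+k'*\sigma$, and $(K\nu)'=\kappa_1\sigma+k''*\sigma$ off $S$. Gronwall's inequality gives
$$|\sigma(z)|+|(K\nu)'(z)|\le C\hat g(z)|b(z)|+C\int_\tau^z\hat g|b|,\qquad z\in[\tau,R+1]\setminus S.\tag{20}$$
The last integral is at most $C\rho$. Apply Gronwall's inequality once more, backwards from $R+1$ and starting from (18). This bounds $\|K\nu\|_{[t_m,R+1]}$, and hence $\|b\|_{[t_m,R+1]}$, by $C\rho$.

Put $U_i=\rho+\int_{t_i}^{R+1}|b|$, so that $U_m\le C\rho$. By (19),
$$\int_{t_i}^\infty|e(z)k^{(l)}(z-x)|\,dz\le CU_i\qquad(x\in[\tau,R],\ l\le2).\tag{21}$$
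For $i<m$ put
$$V_i=\int_\tau^{t_{i+1}}\hat g|b|,\qquad H_i^2=\int_\tau^{t_{i+1}}\hat gb^2 .$$
Then $V_i\le C\hat F(t_i)^{1/2}H_i$.

Let $\nu_i$ be the signed measure on $S$ with distribution function $\sigma1_{(-\infty,t_{i+1})}$. To the left of $t_{i+1}$ we have $K\nu_i=\hat gb$. To the right, $K\nu_i(z)=\int_\tau^{t_{i+1}}k'(z-x)\sigma(x)\,dx$. The normal equation $\int eK\nu_i=0$, together with (20) and (21), gives
$$H_i^2\le\int_\tau^{t_{i+1}}\hat g\psi|b|+CU_{i+1}V_i\le C\hat F(t_i)^{1/2}H_iU_{i+1}.$$
Thus $V_i\le C\hat F(t_i)U_{i+1}$. Since $\hat g\ge c\hat F(t_i)$ on $I_i$, we get $\int_{I_i}|b|\le CU_{i+1}$, and so $U_i\le CU_{i+1}$. From (10) and (20) we also get
$$\mathrm{Var}_{I_i}\,b\le C\int_{I_i}|b|+C|I_i|U_{i+1}.\tag{22}$$

Since $W_0$ vanishes on $S$, (8) shows that $Pb=P\psi+\kappa^{-1}PW_1$. As $k$ vanishes on the negative halfline, (21) gives $|W_1|\le CU_i$ on $I_i$. Hence $|b|\le P\psi+CU_{i+1}$ on $I_i$, and
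$$U_i\le(1+C|I_i|)U_{i+1}+\int_{I_i}\psi.$$
Iterating, we find $U_0\le C\rho$.

Now (8) and (21) give $\|W_1\|_{[\tau,t_m]}\le C\rho$, and (22) gives $\sum_i\mathrm{Var}_{I_i}b\le C\rho$. The function $b-Pb$ has mean zero on each $I_i$, so its supremum there is at most $\mathrm{Var}_{I_i}b$. Using Lemma 7(i), we conclude that $\|b-P\psi\|_{[\tau,t_m)}\le C\rho$. Since $\chi=1$ on this interval, the proof is complete. $\square$

PROOF OF THEOREM 1: Let $\Delta\le\delta$ and let $I$ be an interval. In case (a), $\hat G-G$ coincides with $\xi$ on $(-\infty,\tau)$. The part of $I$ to the left of $\tau$ therefore satisfies both bounds in (11), and we may assume $I\subset[\tau,\infty)$. We use the notation of Lemma 5, and note that $\int_\Omega|b|\le C_R\rho$.

In case (a), the mean value theorem gives $|g^\tau-g|\le v\bar k_{M_1}\int(\tau-x)_+dF(x)$ on $[\tau,\infty)$. Here
$$\int(\tau-x)_+\,dF(x)\le CG(\tau)=C|\xi((-\infty,\tau))|\le C\Delta.$$
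In case (b), $g^\tau=g$. So in both cases, using (5) and (7) for the second term,
$$\int(\psi+|b|)\,|g^\tau-g|\,dz+\Big|\int b_1\,d\xi\Big|\le C_R\,\rho\Delta .$$

For a cell $J_j$ outside $[-R,R)$ we have
$$\int|b|f_j\,dz\le\rho N_j\min\{C,\ C_Re^{-c|j|^\alpha}\}.$$
The first bound is the Cauchy-Schwarz inequality in $L^2(\hat G)$, and its constant does not depend on $R$. For the second, use Lemma 5 and (13) on $|z|\ge R+1$, and use $f_j\le C_Re^{-c|j|^\alpha}N_j$ on $|z|<R+1$.

Insert the bound (14) for $N_j$. Take the second term of the minimum for the part containing $\Delta$, and the first term for the part containing $A$. Since also $\int\psi f_j\le C\rho\hat F(J_j)$, summation over $j$ yields
$$\int(\psi+|b|)K\hat F_{\rm out}\,dz\le\rho(C_R\Delta+\epsilon_RA),\qquad\epsilon_R=C\sum_{|j|\ge R}e^{-c|j|^\alpha}.$$
Fix $R$ such that $\epsilon_R\le1/2$. Lemma 4 now gives
$$|(\hat G-G)(I)|\le\sup_S\Big|\int P(\chi\psi)\,d\xi\Big|+\rho\,(C\Delta+A/2).\tag{23}$$

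By Lemma 7(i), (5) and (7), the first term on the right is at most $C\Delta$. Taking the supremum over $I$ gives $A\le C\Delta+A/2$, which is the first part of (11). If $I\subset B(x,h)$, then $\rho\le\sqrt{2h}$, and the second part follows from (23) and Lemma 7(ii).

For (12), let $a$ decrease smoothly from $1$ to $0$ on $[x,x+h]$, with $|a^{(l)}|\le Ch^{-l}$ for $l\le s+1$, and let it be constant on either side. Then
$$\hat F(x)\le F(x+h)+\int a\,d(\hat F-F).$$
The function $a_s-a$ vanishes outside $B(x,h)$, has variation at most $Ch^{-s}$, and has $L^1$ norm at most $Ch^{1-s}$. By Lemma 1, (5) and (11),
$$\Big|\int a\,d(\hat F-F)\Big|\le Ch^{-s}[\hat G-G]_{B(x,h)}+Ch^{1-s}A\le Ch^{1/2-s}T(x,h).$$
For the lower bound, let $a$ decrease on $[x-h,x]$ instead. $\square$

**Corollary 1** *Under (K1) and (K2), inequality (2) holds for all $n$, all $x\in\mathbb R$ and all $F$ on $[-M,M]$.*

PROOF: Combine (12) with Lemma 8. $\square$

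## 4 Consistency

From now on we use repeatedly that $\hat F_n^{-1}(1-\beta)>x$ if and only if $1-\hat F_n(x)>\beta$. The threshold for consistency turns out to be the same for all noise densities in our class, whatever their order.

**Theorem 2** *Assume (K1) and (K2). Let $F$ have compact support and let $0\le\beta_n\to0$. Then $\hat F_n^{-1}(1-\beta_n)\to\vartheta_0$ in probability if and only if $\sqrt n\,\beta_n\to\infty$.*

PROOF: For fixed $h\in(0,1]$, (12) and Lemma 8 give
$$1-\hat F_n(\vartheta_0+h)=O_p(n^{-1/2}),\qquad1-\hat F_n(\vartheta_0-2h)\ge1-F(\vartheta_0-h)-O_p(n^{-1/2}).$$
Since $F(\vartheta_0-h)<1$, the condition is sufficient.

Conversely, suppose that $\sqrt n\beta_n$ is bounded along a subsequence. Enlarge $M$ by $3$ and put
$$F_n=(1-tn^{-1/2})F+tn^{-1/2}\delta_{\vartheta_0+3}.$$
For samples generated by $F_n$, (12) gives $1-\hat F_n(\vartheta_0+1)\ge tn^{-1/2}-CT(\vartheta_0+1,1)$. Fix $t$ large. Along the subsequence, the event
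$$E_n=\{\hat F_n^{-1}(1-\beta_n)>\vartheta_0+1\}$$
then has probability at least $1/2$ under $F_n$.

By (3), $\int k_{\vartheta_0+3}^2/g<\infty$. The likelihood ratio of the sample under $F_n$ with respect to $F$ therefore has second moment at most $e^{Ct^2}$ under $F$. The Cauchy-Schwarz inequality gives $\mathbb P_F(E_n)\ge e^{-Ct^2}/4$, so the estimator is inconsistent. $\square$

**Remark 1** For exponential noise, the choices $\beta_n=0$ and $\beta_n=n^{-\delta}$ recover Theorems 5 and 6 of Aarts *et al.* (2007).

## 5 Rate of convergence and extreme value index

Fix $M\ge1$ and $0<c_0<1$. For $\eta>0$, let $\mathcal F_\eta$ consist of the distributions on $[-M,M]$ whose upper support point $\vartheta_0$ satisfies
$$1-F(\vartheta_0-h)\ge c_0h^\eta\qquad\text{for }0<h\le1.$$
A compactly supported $F$ with $1-F(x)\sim c(\vartheta_0-x)^\eta$ has extreme value index $-1/\eta$, and it belongs to $\mathcal F_\eta$ for suitable $M$ and $c_0$. Below, constants may also depend on $c_0$ and on the range of $\eta$ under consideration.

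We first construct the alternatives needed for the lower bounds.

**Lemma 6** *Let $\eta_1>0$. There is a distribution $F_0\in\bigcap_{\eta>0}\mathcal F_\eta$ with upper support point $0$ and the following property. For all sufficiently small $h$ and all $\eta\ge\eta_1$ there is $F_{h,\eta}\in\mathcal F_\eta$, with upper support point $h$, whose sample likelihood ratio $L_{h,\eta}$ with respect to $F_0$ satisfies*
$$\mathbb E_{F_0}L_{h,\eta}L_{h',\eta'}\le\exp\big\{Cn\,h^{\eta+s-1/2}\,h'^{\,\eta'+s-1/2}\,(h'/h)^{1/2}\big\}\qquad(h'\le h).$$

PROOF: Let $F_0$ have an atom of mass $c_0$ at $0$. Spread the remaining mass over $(-1,0)$ with density proportional to $|x|^{\eta_1/2-1}$. Choose a polynomial $\pi$ with $\int_{-2}^{-1}x^l\pi(x)\,dx=1$ for $0\le l<s$, and define
$$\lambda_h=\delta_h-h^{-1}\pi(x/h)1_{[-2h,-h]}(x)\,dx,\qquad F_{h,\eta}=F_0+h^\eta\lambda_h.$$
For small $h$ this is a probability measure. It belongs to $\mathcal F_\eta$ because of its atoms at $h$ and at $0$.

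The measure $\lambda_h$ annihilates polynomials of degree less than $s$. Taylor's formula therefore gives
$$|K\lambda_h|\le Ch^{s-1}\ \text{ on }|z|\le2h,\qquad|K\lambda_h|\le h^sv\bar k_1\ \text{ on }|z|>2h.$$
In case (a), $K\lambda_h$ vanishes to the left of $-2h$. By (3), $\bar k_1\le v\,KF_0$ on $[-1/2,\infty)$ in case (a), and on $\mathbb R$ in case (b). Splitting the integral at $|z|=2h'$ and $|z|=2h$, we obtain
$$\int\frac{|K\lambda_h\,K\lambda_{h'}|}{KF_0}\,dz\le Ch^{s-1}h'^{\,s}.$$
The expectation in the lemma equals $(1+h^\eta h'^{\,\eta'}\int K\lambda_hK\lambda_{h'}/KF_0)^n$, and the bound follows. $\square$

**Theorem 3** *Assume (K1) and (K2). Let $\eta>0$, $h_n=n^{-1/(2\eta+2s-1)}$ and $\beta_n=h_n^\eta$. If $c_0t^\eta\ge2$ and $th_n\le1$, then*
$$\sup_{F\in\mathcal F_\eta}\mathbb P_F\big(|\hat F_n^{-1}(1-\beta_n)-\vartheta_0|>2th_n\big)\le Ct^{1-2s}.$$
*The rate $h_n$ is minimax: there is $c>0$ such that, with the infimum taken over all estimators,*
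$$\liminf_{n\to\infty}\ \inf_{\vartheta_n^*}\ \sup_{F\in\mathcal F_\eta}\mathbb P_F\big(|\vartheta_n^*-\vartheta_0|\ge ch_n\big)\ge1/4.$$

PROOF: Put $h=th_n$, and note that $\beta_n=n^{-1/2}h_n^{1/2-s}$. By Lemma 8 and Chebyshev's inequality, the error term in (12) is less than $\beta_n$ at both $x=\vartheta_0+h$ and $x=\vartheta_0-2h$, except with probability at most $Ct^{1-2s}$. When this is so,
$$1-\hat F_n(\vartheta_0+h)<\beta_n,\qquad1-\hat F_n(\vartheta_0-2h)>c_0h^\eta-\beta_n\ge\beta_n.$$
The quantile then lies in $(\vartheta_0-2h,\vartheta_0+h]$.

For the lower bound, apply Lemma 6 with $\eta_1=\eta'=\eta$ and $h=h'=\epsilon h_n$. For small $\epsilon$, the laws of the sample under $F_0$ and $F_{h,\eta}$ are at total variation distance at most $1/2$. Under one of them, any estimator errs by at least $h/2$ with probability at least $1/4$. $\square$

**Remark 2** For $s=\eta=1$ the rate is $n^{-1/3}$, without a logarithmic factor. For $\eta>1$ the gain is polynomial. Inserting a cube root uniform rate into Theorem 3 of Aarts *et al.* (2007) gives at best $n^{-1/(3\eta)}$, whereas the optimal rate for $s=1$ is $n^{-1/(2\eta+1)}$. The reason is visible in (2): the MLE becomes more accurate where $F$ becomes flat.

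## 6 Unknown extreme value index

The level $\beta_n$ in Theorem 3 depends on $\eta$. To remove this dependence, we turn a range of quantiles into simultaneous lower bounds for $\vartheta_0$ and keep the largest, in the spirit of the one-sided inference of Donoho (1988). For a constant $\Gamma\ge1$ and large $n$, define
$$\beta_n(h)=\Gamma h^{1/2-s}\sqrt{\frac{\log\log n}{n}},\qquad\mathcal H_n=\{2^{-l}:\ l=0,1,\dots,\ \beta_n(2^{-l})<1\},$$
$$\tilde\vartheta_n=\max_{h\in\mathcal H_n}\big\{\hat F_n^{-1}(1-\beta_n(h))-h\big\},\qquad r_n(\eta)=\Big(\frac{\log\log n}{n}\Big)^{1/(2\eta+2s-1)}.$$

**Theorem 4** *Assume (K1) and (K2). There is $\Gamma_0(k,M)$ such that the following holds for every fixed $\Gamma\ge\Gamma_0$. With probability tending to one, uniformly over all $F$ on $[-M,M]$,*
$$\vartheta_0-3h<\tilde\vartheta_n\le\vartheta_0\quad\text{for every }h\in\mathcal H_n\text{ with }1-F(\vartheta_0-h)>2\beta_n(h).\tag{24}$$
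*For $0<\eta_1<\eta_2<\infty$ there are constants $C$ (depending also on $\Gamma$) and $c>0$ such that*
$$\sup_{\eta_1\le\eta\le\eta_2}\ \sup_{F\in\mathcal F_\eta}\mathbb P_F\big(|\tilde\vartheta_n-\vartheta_0|>Cr_n(\eta)\big)\to0,\tag{25}$$
$$\liminf_{n\to\infty}\ \inf_{\vartheta_n^*}\ \sup_{\eta_1\le\eta\le\eta_2}\ \sup_{F\in\mathcal F_\eta}\mathbb P_F\big(|\vartheta_n^*-\vartheta_0|\ge cr_n(\eta)\big)\ge1/2.\tag{26}$$

PROOF: Put $\gamma_n=n^{-1}\log\log n$. Every $h\in\mathcal H_n$ exceeds $\gamma_n$. Apply Lemma 8, with $t=2\log\log n$, to the $O(\log n)$ intervals $B(\vartheta_0,r)$ with dyadic $r\in[\gamma_n,1]$. Use (7) for $r>1$. With probability tending to one, uniformly in $F$, we obtain
$$\Delta\le\sqrt{\gamma_n}\qquad\text{and}\qquad[\xi]_{B(\vartheta_0,r)}\le C\sqrt{r\gamma_n}\quad\text{for all }r\ge\gamma_n.$$
On this event, $T(x,h)\le C\sqrt{\gamma_n}$ whenever $h\in\mathcal H_n$ and $|x-\vartheta_0|\le2h$. If $\Gamma$ is large enough, the error term in (12) is then at most $\beta_n(h)$, so that
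$$1-\hat F_n(\vartheta_0+h)\le\beta_n(h),\qquad1-\hat F_n(\vartheta_0-2h)\ge1-F(\vartheta_0-h)-\beta_n(h).$$
This proves (24). For (25), take the smallest dyadic $h$ with $c_0h^\eta>2\beta_n(h)$. It is at most $Cr_n(\eta)$ and belongs to $\mathcal H_n$ for large $n$.

For (26) we average over nearly orthogonal scales, as in the adaptive testing bound of Spokoiny (1996). Take $m=\lfloor\sqrt{\log n}\rfloor$ equally spaced points $\eta^{(1)}<\dots<\eta^{(m)}$ spanning $[\eta_1,\eta_2]$. For $0<\epsilon<1$, put $h_i=\epsilon r_n(\eta^{(i)})$. Then $h_i/h_{i+1}\le e^{-c\sqrt{\log n}}$.

Let $\bar L$ be the average of the likelihood ratios $L_{h_i,\eta^{(i)}}$. Since $h_i^{\eta^{(i)}+s-1/2}\le\sqrt{\epsilon\gamma_n}$, Lemma 6 gives
$$\mathbb E_{F_0}\bar L^2\le m^{-1}(\log n)^{C\epsilon}+\exp\big\{Ce^{-c\sqrt{\log n}}\log\log n\big\}.$$
For small $\epsilon$ the right side tends to $1$, so that $\mathbb E_{F_0}|\bar L-1|\to0$.

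On the event $\{\vartheta_n^*>h_1/2\}$, the error under $F_0$ is at least $\epsilon r_n(\eta_1)/2$. On its complement, the error under $F_{h_i,\eta^{(i)}}$ is at least $\epsilon r_n(\eta^{(i)})/2$. The probability of the event under $F_0$ and the average probability of its complement under the alternatives add up to $1-o(1)$. This proves (26). $\square$

## 7 Discussion

For the noise densities considered here, trimming the MLE is a rate-optimal way to estimate the upper support point under a polynomial lower bound on the tail of $F$. The MLE itself needs no smoothing, no penalty and no restriction on its support. All upper bounds come from the single deterministic inequality (12).

The proof uses that the order $s$ is an integer. It does not cover fractional orders, one-sided noise of order $s\ge2$, or tails heavier than exponential. We have determined rates but not limit distributions. The constant $\Gamma_0$ is not explicit, so the adaptive estimator would have to be calibrated before practical use.

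## Appendix

Let a bounded interval $\Omega'$ be divided into finitely many consecutive intervals $I_i$. Let $P$ be the orthogonal projection in $L^2(\Omega')$ onto the corresponding splines of order $s$. Passenbrunner & Shadrin (2014, Lemma 2.1) prove that its kernel satisfies
$$|P(z,y)|\le\frac{Cq^{|i-l|}}{|I_{il}|}\qquad(z\in I_i,\ y\in I_l).\tag{27}$$
Here $I_{il}$ is the convex hull of $I_i\cup I_l$, and $C$ and $q\in(0,1)$ depend only on $s$.

**Lemma 7** *The following hold with constants depending only on $s$.*

*(i) $\|Pf\|_{\Omega'}\le C\|f\|_{\Omega'}$.*

*(ii) If $f$ vanishes outside $B(x,h)$, then for every finite signed measure $\lambda$,*
$$\Big|\int_{\Omega'}Pf\,d\lambda\Big|\le C\|f\|_{\Omega'}\sup_{r\ge h}\frac hr[\lambda]_{B(x,r)}.$$

*(iii) If $s\ge2$, $\sigma$ is one of the splines and $\omega$ is Lipschitz, then*
$$\|\omega\sigma-P(\omega\sigma)\|_{\Omega'}\le C\,\mathrm{Lip}(\omega)\int_{\Omega'}|\sigma|.$$

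PROOF: We use two facts about a polynomial of degree less than $s$ on an interval. Its variation is at most $C$ times its maximum modulus, and its maximum modulus is at most $C$ times its average modulus.

(i) By superposition it suffices to treat the indicator $f$ of a halfline whose endpoint lies in, say, $I_l$. Since $P1=1$, (27) gives $|Pf-f|\le Cq^{|i-l|}$ on $I_i$. Now sum the variations over $i$, including the jumps if $s=1$.

(ii) The intervals $I_i$ contained in $B(x,2h)$ form a single interval, on which we use (i) and (5). For any other $I_i$, put $r_i=\sup_{z\in I_i}|z-x|\ge2h$. Let $d_i$ be the least value of $|i-l|$ over the intervals $I_l$ that meet $B(x,h)$. For each such $l$ we have $|I_{il}|\ge r_i/2$. Hence (27) gives
$$\|Pf\|_{I_i}\le Cq^{d_i}\frac h{r_i}\sup|f|.$$
Moreover $I_i\subset B(x,r_i)$, and each value of $d_i$ occurs at most twice. Apply (5) and sum over $i$.

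(iii) We may assume $\mathrm{Lip}(\omega)=1$. Since $P\sigma=\sigma$, we have for $z\in I_i$
$$|\omega\sigma-P(\omega\sigma)|(z)=\Big|\int P(z,y)(\omega(z)-\omega(y))\sigma(y)\,dy\Big|\le Cw_i,\qquad w_i=\sum_lq^{|i-l|}\int_{I_l}|\sigma|.$$
Fix $z_i\in I_i$. The function $(\omega-\omega(z_i))\sigma$ has supremum and variation at most $C\int_{I_i}|\sigma|\le Cw_i$ on $I_i$. On $I_i$ it differs from $\omega\sigma-P(\omega\sigma)$ by a polynomial of degree less than $s$, which is therefore bounded by $Cw_i$. So the continuous function $\omega\sigma-P(\omega\sigma)$ has variation at most $Cw_i$ on $I_i$. Finally, $\sum_iw_i\le C\int_{\Omega'}|\sigma|$. $\square$

**Lemma 8** *For every interval $I$ and $t\ge1$,*
$$\mathbb E[\xi]_I^2\le\frac{CG(I)}n,\qquad\mathbb P\Big([\xi]_I>C\sqrt{\frac{G(I)t}n}+\frac{Ct}n\Big)\le4e^{-t}.$$
*Moreover, $\mathbb E\Delta^2\le\mathbb E\,T(x,h)^2\le C/n$ for all $x$, all $h>0$ and all $F$ on $[-M,M]$.*

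PROOF: Let $N$ be the number of observations in $I$. Let $D$ be the Kolmogorov distance between their empirical distribution and $G(\cdot\mid I)$, with $D=0$ if $N=0$. Then
$$[\xi]_I\le|N/n-G(I)|+2ND/n.$$
The Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990) gives $\mathbb P(2ND^2>t\mid N)\le2e^{-t}$. Combining it with the variance of $N$ gives the first bound, and combining it with Bernstein's inequality for $N$ gives the second.

Since $G(J_j)\le\bar g_j$, we obtain $\mathbb E\Delta^2\le Cn^{-1}\sum_j(1+|j|)^{-2}$. Since $g$ is bounded,
$$\mathbb E\sup_{r\ge h}\frac h{r^2}[\xi]_{B(x,r)}^2\le\sum_{l\ge0}\frac{\mathbb E[\xi]^2_{B(x,2^{l+1}h)}}{4^lh}\le\frac Cn.\qquad\square$$
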